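# Pairwise Recurrent Networks Need Cell Classes, Three-Body Networks Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks with pairwise interactions (RNNs) and with three-body interactions (TBRNNs) show similar low-dimensional activity when trained on the same tasks. This work proves that they differ in how that activity must be distributed over neurons. We attach to every space of activity patterns an effective number of cell classes $\chi$, which is at most $5P$ for a mixture of $P$ Gaussian populations. Every pairwise network with $K$ channels, bounded operator norms and $\chi=o(K)$ is asymptotically linear over bounded times. This holds for every size, rank, Lipschitz activation and choice of weights, and the condition on $\chi$ is sharp. Consequently, such networks need $\Theta(K)$ classes for the $K$-bit flip flop, and for every sparse protein interaction network with $K$ species. A TBRNN performs both tasks with one Gaussian population and rank $O(K)$. For memory held in fixed points, no norm bound is needed. With the erf activation and a fixed number $P\ge2$ of centered Gaussian populations, storing $K$ bits takes rank $2^{\Theta(K/P)}$ in an RNN, while rank $2K$ suffices in a TBRNN.

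## 1 Introduction

The standard model of a neural circuit couples neurons in pairs. With time measured in membrane time constants, its voltage form is

$$\dot x=-x+J\phi(x)+h(t), \tag{1}$$

where $J$ is the connectivity, $\phi$ acts on each neuron separately, and $h=Iu+\theta$ combines the input and a bias. Motivated by enzyme kinetics, Altshuler [1] proposed the three-body network

$$\dot x=-x+\mathcal W(\phi(x),\phi(x))+h(t), \tag{2}$$

where $\mathcal W$ is a tensor of order three. The trained networks in [1] had the same trajectory patterns as ordinary RNNs. That proposal asks how the two models differ, and hypothesizes that three-body systems require much higher rank in (1) than in (2).

Rank alone cannot separate them. In the theory of low-rank networks [16], each neuron is described by its loadings on the connectivity vectors, and a population is a Gaussian cluster of loadings. Beiran et al. [2] showed that rank-$R$ RNNs with enough populations approximate any $R$-dimensional system. This includes the latent dynamics of a rank-$R$ TBRNN. The question is therefore how much population structure the imitation costs.

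Whether computation requires such structure is itself a central question [19]. One centered Gaussian population supports at most two stable fixed points in an autonomous RNN [2]. Training experiments and mean-field analysis show that certain flexible tasks use several populations [8], and a Bayesian theory describes how learning produces them [21]. Modularity has been derived for linear representations that minimize an energy cost [7, 23]. Fixed points of piecewise-linear networks have been bounded in terms of rank and size [20]. The role of tensor rank has been studied for networks that multiply the state by the input [15]. To our knowledge, none of these works gives a lower bound on the number of classes that grows with the task and holds at every rank.

We prove such a bound, with the optimal order, and show that three-body interactions escape it. The main step is a linearization theorem. It is related to the linearization of random kernel matrices [9], to Gaussian equivalence [11], and to the linear equivalence of random RNNs [6]. Those results concern random couplings, or a single layer with prescribed input statistics. Here the weights are arbitrary, and the voltages may depend nonlinearly on the input. We also prove an exponential form of the rank hypothesis in the mean-field setting of [1].

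## 2 Methods

### 2.1 Network models

Neurons form a probability space $(\Omega,\mu)$, and activity patterns lie in $H=L^2(\mu)$. A finite network has $\Omega=\{1,\dots,N\}$ with the uniform measure. In the mean-field limit, a point of $\Omega$ consists of a population label and a vector of loadings. We write $|\cdot|$ for vector norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\operatorname{Var}f=\mathbb E|f-\mathbb Ef|^2$.

The activation $\phi$ is always 1-Lipschitz. The output is $y=W\phi(x)$ or $y=Wx$, where $W:H\to\mathbb R^K$ is linear. Networks of rank at most $R$ have

$$Jv=\sum_{r=1}^R l^{(r)}\langle n^{(r)},v\rangle,\qquad \mathcal W(v,v)=\sum_{r=1}^R l^{(r)}\langle m^{(r)},v\rangle\langle n^{(r)},v\rangle .$$

Their *activity space* $V$ is spanned by the $l^{(r)}$ and the columns of $I$. It contains all input-dependent variation of the voltages.

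To compare coupling strengths, let $J_{\rm eff}$ be the derivative of the recurrent term with respect to the rates $\phi(x)$. In a pairwise network, $J_{\rm eff}=J$.

A *linearization* of (1) keeps $J,h,W$ and $x(0)$, and replaces $\phi(x)$ by $\gamma(t)x+c(t)$. The gains $\gamma(t):\Omega\to[-1,1]$ and offsets $c(t)\in H$ are the same on every trial. Its output is an affine function of the input and the initial state.

### 2.2 Class count

**Definition 1.** Let $V\subset H$ have finite dimension $D\ge1$, with orthogonal projection $\Pi$. For a measurable $\gamma:\Omega\to[-1,1]$, define the symmetric operator $M_\gamma v=\Pi(\gamma v)$ on $V$. The *class count* of $V$ is

$$\chi(V)=\min_{\mathcal S}\Big\{\dim\mathcal S+\sup_\gamma \operatorname{dist}_F(M_\gamma,\mathcal S)^2\Big\},$$

where $\mathcal S$ ranges over linear spaces of symmetric operators on $V$.

Thus $\chi$ measures how many independent effects single-neuron gains can have on $V$. It requires no clustering procedure. The next result connects it with the usual notion of a population.

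**Proposition 1.** *Let $V$ be spanned by finitely many loading vectors. Below, $C$ is an absolute constant.*

1. *We have $1\le\chi(V)\le\dim V$. If $V$ is spanned by the indicators of $P$ disjoint groups of positive measure, then $\chi(V)=P$.*
2. *If the loadings follow a mixture of $P$ Gaussians, with any weights, means and covariances, then $\chi(V)\le5P$. For a mixture of $P$ log-concave distributions, $\chi(V)\le CP$.*
3. *Suppose a finite network has $N_p$ neurons in population $p$, each with $D$ loadings drawn from the Gaussian of that population, independently across neurons. Then $\mathbb E\chi(V)\le C\sum_p(1+D^2/N_p)$.*
4. *In a finite network with $\dim V=D$, we have $\chi(V)\le2D\mathcal A^{1/3}$, where*
$$\mathcal A=\frac1D\sum_{i,j:\ \Pi_{ii}\Pi_{jj}>0}\frac{\Pi_{ij}^4}{\Pi_{ii}\Pi_{jj}} .$$

The statistic $\mathcal A$ can be computed from recorded principal components. It is a weighted fourth moment of the cosines between the whitened loading vectors of pairs of neurons.

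### 2.3 Tasks

The *error* of a network is its mean squared error per output channel.

#### 2.3.1 K-bit flip flop

The input $u\in\{-1,0,1\}^K$ is constant on each unit time step. At the end of a step, output $k$ must report the last nonzero value of input $k$. The task starts with fixed stored bits in $\{-1,1\}^K$ and a fixed network state. Inputs are independent across channels and steps, and equal $+1$ and $-1$ with probability $p_0/2$ each. In [1], the flip probability is $0.05$.

#### 2.3.2 Protein interaction network

A protein interaction network (PIN) follows mass-action kinetics for reactions $E+S\rightleftharpoons E{:}S\to E+S'$, where $E,S,S'$ are proteins [1]. The complex of proteins $i$ and $j$ has concentration satisfying

$$\dot z_{ij}=k^{(1)}_{ij}z_iz_j-\Big(k^{(-1)}_{ij}+\sum_a k^{(2)}_{ija}\Big)z_{ij}. \tag{3}$$

Let $K$ count all species, including complexes. The PIN is *$\Delta$-sparse* if:

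- each species takes part in at most $\Delta$ reactions;
- all rate constants are at most $\Delta$;
- at least $K/\Delta$ species are complexes with $k^{(1)}_{ij}\ge1/\Delta$.

The initial concentrations $z(0)$ are uniform on $[0,1]^K$. The network starts at $x_0+Iz(0)$, receives only its bias afterwards, and must output $z(t)$.

#### 2.3.3 K-bit storage

With no input, write $x=l\cdot\kappa+\theta$, where $\kappa\in\mathbb R^R$. The latent equations of the two models are

$$\dot\kappa_r=-\kappa_r+\langle n^{(r)},\phi(x)\rangle,\qquad \dot\kappa_r=-\kappa_r+\langle m^{(r)},\phi(x)\rangle\langle n^{(r)},\phi(x)\rangle . \tag{4}$$

A network *stores $K$ bits* if its latent equation has at least $2^K$ linearly stable fixed points. For this task we use the mean-field limit, with all loadings and $\theta$ jointly Gaussian within each population. As in [1], a population is *centered* if its mean is zero.

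A pairwise network stores $K$ bits *with precision $B\ge2$* if two conditions hold:

- The mean of $|l|^2+|n|^2+\theta^2$ in each population is at most $B$.
- The ball $|\kappa|\le B$ contains $2^K$ disjoint open sets such that every continuous field within $1/B$ of the latent field on that ball has a zero in each set.

By degree theory, every pairwise network that stores $K$ bits does so with some finite precision.

## 3 Results

### 3.1 Pairwise networks with few classes are linear

A trial is generated by a standard Gaussian vector $G\in\mathbb R^K$. Inputs may be arbitrary Lipschitz functions of $G$, so they need not be Gaussian or independent. We assume that $h$ is measurable in time, and bounded in time for each trial.

**Theorem 2.** *Consider (1) with $\|J\|\le L$. Suppose that $x(0)$ and $h(t)$, for $0\le t\le T$, are $\Lambda$-Lipschitz functions of $G$. Suppose that for each $t$ some subspace $V_t$ satisfies*

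$$\chi(V_t)\le\chi,\qquad \mathbb E\operatorname{dist}\big(x(t)-\mathbb Ex(t),V_t\big)^2\le\rho\operatorname{Var}x(t).$$

*Then the network has a linearization whose output $\bar y$ satisfies*

$$\frac1K\,\mathbb E|y(T)-\bar y(T)|^2\le26\,\|W\|^2\Lambda^2e^{4LT}\Big[\Big(\frac\chi K\Big)^{1/4}+\rho\Big]. \tag{5}$$

Neither the number of neurons nor the rank appears in (5). For a low-rank network started from a fixed state, one may take $V_t=V$ and $\rho=0$. The vectors $n^{(r)}$ and the readout may then be trained in any way that respects the norms. For a full-rank network, $V_t$ may be a span of principal components, and $\rho$ is the unexplained fraction of variance.

The condition on $\chi$ has a converse for every individual subspace.

**Theorem 3.** *Let $\dim V=K$. There is a pairwise ReLU network with voltages in $V$, with $J=0$ and $\Lambda=\|W\|=1$, such that every linearization satisfies*

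$$\frac1K\,\mathbb E|y-\bar y|^2\ge\frac1{16\pi}\Big(\frac{\chi(V)}K\Big)^2 .$$

Hence a sequence of $K$-dimensional activity spaces forces asymptotic linearity, at bounded norms and times, if and only if $\chi=o(K)$.

### 3.2 TBRNN superiority over RNN

**Theorem 4.** *Fix $p_0\in(0,1)$ and $\Delta$. There are $T_0,\varepsilon_0>0$, depending only on $\Delta$, for which the following holds for all $L,\varepsilon>0$. The constants $c,C>0$ do not depend on $K\ge2$ or on the particular $\Delta$-sparse PIN.*

*(a) Let a pairwise network of any finite rank satisfy $\|J\|\le L$ and $\|W\|\|I\|\le L$. Suppose that its flip flop error at some step is at most $p_0(1-p_0)-\varepsilon$, or that its PIN error at time $T_0$ is at most $\varepsilon_0$. Then $\chi(V)\ge cK$.*

*(b) For each task and each $N\ge CK^2\log K$, there is a tanh TBRNN with $N$ neurons and rank at most $CK$, whose neurons draw their loadings independently from one centered Gaussian distribution. With probability at least $0.9$, on every task trajectory,*

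$$\chi(V)\le C,\qquad \|J_{\rm eff}\|\le C,\qquad \|W\|\|I\|\le C,$$

*and every output is within $\varepsilon$ of its target. For the flip flop, this holds at all steps and for all input sequences. For the PIN, it holds on $[0,T_0]$. It also holds on any fixed interval on which the concentrations have a fixed bound, with $C$ depending on the interval and the bound.*

*(c) A pairwise tanh network with at most $CK$ neurons, and with $\|J\|\le C$ and $\|W\|\|I\|\le C$, attains the same accuracy. The order $K$ in (a) is therefore optimal.*

By Proposition 1, part (a) requires $\Omega(K)$ Gaussian or log-concave populations in the mean-field limit. It makes no assumption about how the network represents its memory.

The next theorem allows large weights and bounds the rank instead. We use the normalization $\phi(x)=\operatorname{erf}(\sqrt\pi x/2)$ for the erf activation.

**Theorem 5.** *Consider the storage task.*

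*(a) With erf or tanh, a TBRNN with one centered population and rank $2K$ stores $K$ bits.*

*(b) A pairwise erf network with rank $R$ and $P$ centered populations has at most $2^P\binom{R+P}{P}$ nondegenerate fixed points. Storing $K$ bits therefore requires*

$$R\ge P\Big(\frac{2^{K/P}}{2e}-1\Big).$$

*(c) If a pairwise tanh network with rank $R$ and $P$ centered populations stores $K$ bits with precision $B$, then $2^K\le(C\log^2B)^P\binom{R+P}P$. With arbitrary population means, $2^K\le B^{CP}\binom{R+2P}{2P}$. Here $C$ is absolute.*

*(d) With erf or tanh, a pairwise network with $2k$ centered populations and rank $k\lceil2^{K/k-1}\rceil$ stores $K$ bits.*

## 4 Limitations and work plan

Three questions remain.

1. **Amplification.** The bound (5) is informative when $\|W\|\Lambda e^{2LT}$ is small compared with $(K/\chi)^{1/8}$. Some restriction of this kind is necessary. Take standard Gaussian loadings $\xi\in\mathbb R^K$, voltages $x=\xi\cdot G$ and ReLU rates. The readout vectors $\sqrt K(\xi_k^2-1)$ have $\|W\|=\sqrt{2K}$ and give the nonlinear outputs $y_k=\sqrt{K/2\pi}\,G_k^2/|G|$. We have not determined the exact trade-off between amplification and class count, and do not claim that the exponent $1/4$ is optimal.

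2. **Rank.** We do not know whether the precision factor in Theorem 5(c) can be removed. The exponential rank gap is proved for storage. For general PINs, the gap proved here is in the number of classes.

3. **Learning.** The lower bounds hold for every training method, but the three-body solutions are constructed. Whether gradient descent finds solutions with few classes is open. The separation grows with $K$, and the estimates predict no visible gap for the values $K\le4$ used in [1].

## A The class count measures population structure

**Lemma A.1.** *Partition $\Omega$ into populations with weights $\alpha_p$ and conditional measures $\mu_p$. If the restrictions of $V$ to population $p$ lie in $V_p\subset L^2(\mu_p)$, then $\chi(V)\le\sum_p\chi(V_p)$. In particular, $\chi$ is monotone under inclusion.*

*Proof.* The map $Ev=(\sqrt{\alpha_p}\,v|_p)_p$ is an isometry from $V$ into $\bigoplus_pV_p$, and $M_\gamma=E^*(\bigoplus_pM^{p}_\gamma)E$. Take $\mathcal S=E^*(\bigoplus_p\mathcal S_p)E$, with $\mathcal S_p$ optimal for $V_p$. Compression by $E$ increases neither dimension nor Frobenius norm, and squared Frobenius norms add over blocks. □

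Let $X=(X_1,\dots,X_D)$ be an orthonormal basis of $V$. Put $\hat X=X/|X|$, with $\hat X=0$ where $X=0$. Define

$$\mathcal Tv=\int v\,|X|\,\hat X\hat X^T\,d\mu .$$

The operator $\mathcal T^*\mathcal T$ on $H$ has kernel $|X||X'|(\hat X\cdot\hat X')^2$, where the prime marks a second neuron. Let $\nu_1\ge\nu_2\ge\cdots$ be its eigenvalues.

**Lemma A.2.** *Write $\chi=\chi(V)$ and $k=\lfloor\chi/2\rfloor$. Then $\nu_{k+1}\ge\chi/(2D)$.*

*Proof.* We have $M_\gamma=\mathcal T(\gamma|X|)$, and $\gamma|X|$ has squared norm at most $D$ in $H$. Take for $\mathcal S$ the span of the first $k$ left singular vectors of $\mathcal T$. This gives $\chi\le k+D\nu_{k+1}$. □

*Proof of Proposition 1.*

(1) The choice $\mathcal S=\{0\}$ has cost $\dim V$, and every other choice has cost at least one. For $P$ indicators, the $M_\gamma$ include all diagonal sign matrices. A uniformly random sign matrix has mean squared distance at least $P-\dim\mathcal S$ from $\mathcal S$. Hence $\chi=P$.

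(2) Within one population, the loadings are affine functions of a centered vector $Z$ with identity covariance. Suppose that

$$\operatorname{Var}(Z^TMZ)\le\tau\|M\|_F^2$$

for every symmetric $M$. For a Gaussian, $\tau=2$. Letwin [14] proves this inequality with an absolute constant $\tau$ for every isotropic log-concave vector.

In the orthonormal basis $(1,Z)$,

$$M_\gamma-(\mathbb E\gamma)\mathrm{Id}=\begin{pmatrix}0&a^T\\a&E\end{pmatrix},\qquad a=\mathbb E[\gamma Z],\quad E=\mathbb E[\gamma(ZZ^T-\mathrm{Id})].$$

Duality and Cauchy–Schwarz give $|a|\le1$ and $\|E\|_F^2\le\tau$. Thus $\chi(\operatorname{span}(1,Z))\le3+\tau$. Apply Lemma A.1.

(3) By Lemma A.1, it suffices to treat one population of $n$ neurons with loadings $\zeta_i=(1,Z_i)$, where the $Z_i$ are independent standard Gaussians in $\mathbb R^D$. If $n\le C_1D$, then $\chi\le2D\le2C_1D^2/n$.

For $n>C_1D$, with $C_1$ a large absolute constant, the matrix $\hat\Sigma=n^{-1}\sum_i\zeta_i\zeta_i^T$ satisfies $\hat\Sigma\succeq\frac12\mathrm{Id}$ except with probability $2e^{-cn}$ [22, Theorem 5.39]. The exceptional event contributes a constant to $\mathbb E\chi$, since $\chi\le n$.

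On the remaining event, put $Y_i=\zeta_i\zeta_i^T-\mathrm{Id}$. In the basis $\hat\Sigma^{-1/2}\zeta$,

$$M_\gamma=\Big(\frac1n\sum_i\gamma_i\Big)\hat\Sigma^{-1}+\hat\Sigma^{-1/2}\Big(\frac1n\sum_i\gamma_iY_i\Big)\hat\Sigma^{-1/2}.$$

Hence $\chi\le1+4\Theta^2$, where $\Theta=\sup_{\|M\|_F\le1}n^{-1}\sum_i|\langle Y_i,M\rangle|$. The calculation in (2) gives $\mathbb E|\langle Y_i,M\rangle|\le2$. Also $\mathbb E\|Y_i\|_F^2=D^2+3D\le4D^2$. Symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12], with independent signs $\epsilon_i$, yield

$$(\mathbb E\Theta^2)^{1/2}\le2+4\Big(\mathbb E\Big\|\frac1n\sum_i\epsilon_iY_i\Big\|_F^2\Big)^{1/2}\le2+\frac{8D}{\sqrt n}.$$

(4) Since $X(i)\cdot X(j)=N\Pi_{ij}$, we have $D\mathcal A=\sum_a\nu_a^2$. By Lemma A.2, this is at least $(\chi/2)(\chi/2D)^2$. □

*Proof of Theorem 3.* Take $J=0$ and $x(0)=h=X\cdot G$, so that $x(t)=X\cdot G$. The degree-two Hermite component of the rate is

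$$\frac{|X|}{\sqrt{4\pi}}\cdot\frac{(\hat X\cdot G)^2-1}{\sqrt2}.$$

Its covariance operator is $\mathcal T^*\mathcal T/(4\pi)$. Let $W$ read the rates along the first $k+1$ eigenvectors, where $k=\lfloor\chi/2\rfloor<K$, and set the other outputs to zero. By Lemma A.2, the degree-two component of $y$ has variance at least $\frac1{4\pi}\cdot\frac\chi2\cdot\frac\chi{2K}$. It is orthogonal to every affine function of $G$, and every $\bar y$ is such a function. □

## B Pairwise networks with few classes are linear

We replace each neuron by its mean gain, as in statistical linearization [4]. We then show that the remainder is spread over so many directions that no $K$-dimensional readout collects much of it. The Gaussian tools are standard [18]. Applying the Poincaré inequality inside a covariance identity follows an idea of Chatterjee [5].

### B.1 Gaussian estimates

Write $\nabla f$ for the Jacobian. The Gaussian Poincaré inequality states that $\operatorname{Var}f\le\mathbb E\|\nabla f\|_F^2$. In particular, a 1-Lipschitz map from $\mathbb R^K$ to a Hilbert space has variance at most $K$. Define the Ornstein–Uhlenbeck operators

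$$U_tf(w)=\mathbb Ef\big(e^{-t}w+\sqrt{1-e^{-2t}}\,G\big).$$

**Lemma B.1.** *Let $f$ be a 1-Lipschitz map from $\mathbb R^K$ to a Euclidean space, and put $Y=\int_0^\infty\nabla U_tf\,dt$.*

*(a) We have $\mathbb E|f-U_tf|^2\le tK$ and $\|\nabla U_tf\|\le1$. The map $\nabla U_tf$ is $t^{-1/2}$-Lipschitz in Frobenius norm.*

*(b) The map $Y$ is bounded and 1-Lipschitz in Frobenius norm, and*

$$\mathbb E\|Y\|_F^2\le\operatorname{Var}f=\mathbb E\langle\nabla f,Y\rangle .$$

*Proof.* Expand $f=\sum_nf_n$ by Hermite degree. Then $U_tf_n=e^{-nt}f_n$, and the $\nabla f_n$ are orthogonal with $\mathbb E\|\nabla f_n\|_F^2=n\mathbb E|f_n|^2$. Thus $Y=\sum_{n\ge1}\nabla f_n/n$, which gives the display in (b). The inequality $(1-e^{-nt})^2\le nt$ gives the first claim in (a). The boundedness claims follow from $\nabla U_tf=e^{-t}U_t\nabla f$.

Gaussian integration by parts gives

$$\nabla U_tf(w)=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\;\mathbb E\Big[f\big(e^{-t}w+\sqrt{1-e^{-2t}}G\big)G^T\Big].$$

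Bessel's inequality gives $\|\mathbb E[\psi G^T]\|_F^2\le\mathbb E|\psi|^2$. Apply it to the difference between two values of $w$. The Lipschitz constant of $\nabla U_tf$ is then at most $e^{-2t}/\sqrt{1-e^{-2t}}$. This is at most $t^{-1/2}$, and its integral over $t>0$ equals one. □

**Lemma B.2 (rigidity).** *Let $V$ be a Euclidean space, and let $\mathcal S$ be a $d$-dimensional space of symmetric operators on $V$. Let $f:\mathbb R^K\to V$ be $C^1$, with $\nabla f(w)=A(w)Z(w)$. Assume that:*

- *$A(w)$ is symmetric, $\|A(w)\|\le1$, $\operatorname{dist}_F(A(w),\mathcal S)\le\delta$, and $\mathbb EA=0$;*
- *$\|Z(w)\|\le1$, and $Z$ is $\ell$-Lipschitz in Frobenius norm.*

*Then $\operatorname{Var}f\le2\sqrt{dK}+(1+\ell^2)(d+\delta^2)$.*

*Proof.* Put $\sigma^2=\operatorname{Var}f$, and take $Y$ from Lemma B.1. Then $\sigma^2=\mathbb E\langle AZ,Y\rangle$ and $\mathbb E\|Y\|_F^2\le\sigma^2$.

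The random variables $\langle A,M\rangle$, for $M\in\mathcal S$, are centered and span a space of dimension at most $d$. Choose an orthonormal basis $(e_j)$ of this space, and write

$$A=\sum_je_jA_j+E,\qquad A_j=\mathbb E[e_jA].$$

The sum is the best mean-square approximation of $A$ by combinations of the $e_j$ with constant matrix coefficients. The projection of $A$ onto $\mathcal S$ is one such combination. Therefore $\mathbb E\|E\|_F^2\le\delta^2$, and

$$\mathbb E\langle EZ,Y\rangle\le\delta\sigma .$$

Each $A_j$ is symmetric. For every fixed $v\in V$, Bessel's inequality gives

$$\sum_j|A_jv|^2\le\mathbb E|Av|^2\le|v|^2. \tag{6}$$

Set $q_j=\langle A_jZ,Y\rangle$. This is a Lipschitz function, and almost everywhere

$$|\nabla q_j|\le\|A_jZ\|_F+\ell\|A_jY\|_F .$$

Apply (6) to the columns of $Z$ and $Y$, and use $\|Z\|_F^2\le K$. We obtain

$$\Big(\sum_j\mathbb E|\nabla q_j|^2\Big)^{1/2}\le\sqrt K+\ell\sigma .$$

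Since $e_j$ is centered with variance one, the Poincaré inequality gives $\mathbb E[e_jq_j]\le(\mathbb E|\nabla q_j|^2)^{1/2}$. Summing over $j$,

$$\sigma^2\le\delta\sigma+\sqrt d\,(\sqrt K+\ell\sigma).$$

Hence $\sigma^2\le2\sqrt{dK}+(\delta+\ell\sqrt d)^2$. Cauchy–Schwarz completes the proof. □

### B.2 One application of the nonlinearity

**Lemma B.3.** *Let $x:\mathbb R^K\to H$ be 1-Lipschitz. Suppose that $\chi(V)\le\chi$ and $\mathbb E\operatorname{dist}(x-\mathbb Ex,V)^2\le\rho K$. There are $\gamma:\Omega\to[-1,1]$ and $c\in H$ such that, for every bounded linear $W:H\to\mathbb R^K$,*

$$\mathbb E\big|W(\phi(x)-\gamma x-c)\big|^2\le25K\|W\|^2\big[(\chi/K)^{1/4}+\rho\big].$$

*Proof.* If $\chi>K$, take $\gamma=0$ and $c=\mathbb E\phi(x)$, and use the Poincaré inequality. Assume now that $\chi\le K$ and $\|W\|=1$. We prove the bound with constant 24 for $\phi\in C^1$. The general case follows because $\phi$ is a uniform limit of smooth 1-Lipschitz functions.

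*Step 1: smoothing.* Put $s=\sqrt{\chi/K}$ and

$$z=\mathbb Ex+U_s\Pi(x-\mathbb Ex).$$

By Lemma B.1, $\mathbb E|x-z|^2\le(\rho+s)K$. The Jacobian $Z=\nabla z$ maps into $V$, has norm at most one, and is $s^{-1/2}$-Lipschitz in Frobenius norm. Define, neuron by neuron,

$$\gamma=\mathbb E\phi'(z),\qquad \tilde\gamma(w)=\phi'(z(w))-\gamma,\qquad r=\phi(z)-\gamma z-c,$$

where $c$ is chosen so that $\mathbb Er=0$. Then $|\tilde\gamma|\le2$ and $\mathbb E\tilde\gamma=0$. By dominated convergence, for each $v\in H$ the function $\langle v,r\rangle$ is $C^1$, with gradient

$$Z(w)^*\,\Pi(\tilde\gamma(w)v). \tag{7}$$

*Step 2: the remainder inside $V$.* Fix $\beta:\Omega\to[-2,2]$. By (7), the map $f=\frac14\Pi(\beta r)$ has Jacobian $M_{\beta\tilde\gamma/4}Z$, and the first factor has mean zero. Apply Lemma B.2 with the space $\mathcal S$ that attains $\chi(V)$:

$$\mathbb E|\Pi(\beta r)|^2\le16\big[2\sqrt{\chi K}+(1+s^{-1})\chi\big]\le64\sqrt{\chi K}. \tag{8}$$

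*Step 3: the remainder in all directions.* Let $\Sigma$ be the covariance operator of $r$ on $H$, and let $G'$ be an independent copy of $G$. For fixed $G$, the function $\langle r(G),r(\cdot)\rangle$ is centered. The Poincaré inequality in $G'$, together with (7), gives

$$\|\Sigma\|_F^2=\mathbb E\langle r(G),r(G')\rangle^2\le\mathbb E\big|\Pi\big(\tilde\gamma(G')\,r(G)\big)\big|^2 .$$

Now condition on $G'$ and use (8) with $\beta=\tilde\gamma(G')$. This gives $\|\Sigma\|_F\le8(\chi K)^{1/4}$. Since $\|W^*W\|_F\le\sqrt K$,

$$\mathbb E|Wr|^2=\langle W^*W,\Sigma\rangle\le8K(\chi/K)^{1/4}.$$

*Step 4: removing the smoothing.* The vector $\phi(x)-\gamma x-c$ differs from $r$ by at most $2|x-z|$. The required expectation is therefore at most

$$16K(\chi/K)^{1/4}+8K(\rho+s)\le24K\big[(\chi/K)^{1/4}+\rho\big].\qquad\square$$

### B.3 The recurrent dynamics

*Proof of Theorem 2.* The case $\Lambda=0$ is trivial. Otherwise, consider two trials $w,w'$, and let $d(t)$ be the distance between their states. The integral form of (1) gives

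$$d(t)\le\Lambda|w-w'|+L\int_0^td(t')\,dt'.$$

So $x(t)$ is $\Lambda'$-Lipschitz, where $\Lambda'=\Lambda e^{LT}$, and $\operatorname{Var}x(t)\le\Lambda'^2K$.

Apply Lemma B.3 to $x(t)/\Lambda'$ and the activation $\phi(\Lambda'\,\cdot)/\Lambda'$, at the points of a finite grid containing $0$ and $T$. Rescale, and hold $\gamma$ and $c$ constant between grid points. The map $t\mapsto x(t)$ is uniformly continuous in mean square. For a fine enough grid, the remainder $r(t)=\phi(x(t))-\gamma(t)x(t)-c(t)$ therefore satisfies

$$\mathbb E|W'r(t)|^2\le K\|W'\|^2\eta,\qquad \eta=26\Lambda'^2\big[(\chi/K)^{1/4}+\rho\big], \tag{9}$$

for all $t$ and all deterministic $W':H\to\mathbb R^K$.

Let $\bar x$ solve this linearization. The difference $e=x-\bar x$ obeys

$$\dot e=(-\mathrm{Id}+J\gamma(t))e+Jr(t),\qquad e(0)=0 .$$

Its propagator $\Phi$ is deterministic, and $\|\Phi(T,t)\|\le e^{L(T-t)}$. For the rate readout,

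$$y(T)-\bar y(T)=Wr(T)+\int_0^TW\gamma(T)\Phi(T,t)J\,r(t)\,dt .$$

Each operator applied to $r$ has values in $\mathbb R^K$, whatever the rank of $J$. By (9) and Minkowski's inequality, the root mean square of the difference is at most

$$\|W\|\sqrt{K\eta}\,\Big(1+\int_0^TLe^{L(T-t)}dt\Big)=\|W\|\sqrt{K\eta}\,e^{LT}.$$

This is (5). For the voltage readout, omit $Wr(T)$ and the factor $\gamma(T)$. □

### B.4 Lower bounds for the tasks

*Proof of Theorem 4(a).* In both tasks, $x(t)-\mathbb Ex(t)\in V$, so $\rho=0$.

*Flip flop.* Condition on the inputs before the step. This fixes the network state and the stored bits $s^{\rm old}$. The new target is

$$s_k=u_k+s_k^{\rm old}(1-u_k^2).$$

The variable $u_k^2-p_0$ has variance $p_0(1-p_0)$ and is orthogonal to all affine functions of $u$. Every affine predictor thus has error at least $p_0(1-p_0)$.

Write $u_k=\psi(G_k)$ for a step function $\psi$. Choose a Lipschitz $\tilde\psi$ with $\mathbb E(\psi-\tilde\psi)^2\le\eta^2$, and apply Theorem 2 to the input $\tilde u_k=\tilde\psi(G_k)$, with $T=1$. The resulting $\bar y$ is an affine function of the input vector. By the Gronwall estimate in Section B.3, both $y$ and $\bar y$ are $Le^L$-Lipschitz in that vector. Replacing $\tilde u$ by $u$ gives

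$$\sqrt{\text{error}}\ \ge\ \sqrt{p_0(1-p_0)}-2Le^L\eta-C_{L,p_0,\eta}\,(\chi(V)/K)^{1/8}.$$

This bound is uniform in the earlier inputs. Choose $\eta$ small, and then $c$ small. If $\chi(V)<cK$, the error exceeds $p_0(1-p_0)-\varepsilon$.

*PIN.* Write the kinetics as $\dot z=F(z)$. On $[-2,2]^K$, sparsity bounds $F$ and its Lipschitz constant in the maximum norm, in terms of $\Delta$ alone. For small $T_0$, solutions therefore stay in this cube, and

$$z_k(T_0)=z_k(0)+T_0F_k(z(0))+O_\Delta(T_0^2).$$

For independent uniform variables on $[0,1]$, the mean squared distance of $z_iz_j$ from the affine functions is $1/144$ if $i\ne j$, and $1/180$ if $i=j$. By (3), at least $K/\Delta$ targets have root mean square distance at least $T_0/(14\Delta)-O_\Delta(T_0^2)$ from the affine functions of $z(0)$.

Fix $T_0$ so that this quantity is positive. Every affine predictor then has error at least $4\varepsilon_0$, for some $\varepsilon_0=\varepsilon_0(\Delta)>0$. The vector $z(0)$ is a 1-Lipschitz image of $G$, through the Gaussian distribution function. If the network has error at most $\varepsilon_0$, the triangle inequality and Theorem 2 give

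$$\varepsilon_0\le26L^2e^{4LT_0}(\chi(V)/K)^{1/4}.\qquad\square$$

## C Three-body networks need only one population

A pointwise nonlinearity singles out the neuron basis, called a privileged basis in [10]. A quadratic interaction stays quadratic in every basis. We use this to place the task in random directions.

Call a system $\dot z=F(z)+Su$ in $\mathbb R^D$ *sparse* if $F$ has degree at most two and the following quantities are bounded independently of $D$: the coefficients, the number of monomials in each component, the number of components containing each variable, and the absolute row and column sums of $S$.

Adjoin to each component its own variable, initialized at one and obeying $\dot z=-z+1$. Multiply the linear monomials of that component of $F(z)+z$ by this variable. After doubling $D$, the system is still sparse and takes the form

$$\dot z=-z+Q(z)+Su+f_0,\qquad Q(z)=\sum_{r=1}^Rc_r\,z_{i_r}z_{j_r}\,\mathbf e_{k_r},\qquad R=O(D). \tag{10}$$

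**Lemma C.1.** *Fix a cube $[-\varrho,\varrho]^D$ with $\varrho\ge1$, and a tolerance $\eta>0$. Each of the following networks carries a state $z$ that obeys (10), with a disturbance of at most $\eta$ per coordinate, as long as $z$ lies in the cube. Each has a linear readout within $\eta$ of $z$ in every coordinate.*

*(a) With probability at least $0.9$, a tanh TBRNN of rank at most $R$, with $N\ge CD^2\log D$ neurons from one centered Gaussian population and $\chi(V)\le C$.*

*(b) A pairwise tanh network with at most $CD$ neurons.*

*In both cases $x$ is affine in $z$, and $\|J_{\rm eff}\|\le C$ on the cube. The norms of the readout and of the linear part of $z\mapsto x$ have product at most $C$.*

*Proof.* (a) Let $\xi_1,\dots,\xi_N$ be independent standard Gaussians in $\mathbb R^D$. Define $\Xi:\mathbb R^D\to H$ by $(\Xi z)_i=\xi_i\cdot z$. Set

$$l^{(r)}=\sigma c_r\Xi\mathbf e_{k_r},\quad m^{(r)}=\sigma^{-1}\Xi\mathbf e_{i_r},\quad n^{(r)}=\sigma^{-1}\Xi\mathbf e_{j_r},\quad h=\sigma\Xi(Su+f_0).$$

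All loadings of neuron $i$ are linear in $\xi_i$, so they are jointly Gaussian and centered. The state $x=\sigma\Xi z$ solves (2) when

$$\dot z=-z+Q(\hat z)+Su+f_0,\qquad \hat z=\sigma^{-1}\Xi^*\tanh(\sigma\Xi z).$$

The readout is $\hat z$. By sparsity, it suffices to show that $\max_j|\hat z_j-z_j|\le\eta'$ throughout the cube, for a small constant $\eta'$.

Put $g(v)=\mathbb E\phi'(\sqrt v\,\zeta)$, where $\zeta$ is a standard normal variable. Gaussian integration by parts gives $\mathbb E\hat z=g(\sigma^2|z|^2)z$. For tanh, $1-v\le g(v)\le1$. The choice $\sigma^2=\eta'/(2\varrho^3D)$ makes the bias at most $\eta'/2$ per coordinate.

For the fluctuation, apply symmetrization and contraction [13], followed by Bernstein's inequality. For $2\le q\le N$,

$$\Big\|\sup_z|\hat z_j-\mathbb E\hat z_j|\Big\|_{L^q}\le4\varrho\sum_{k=1}^D\Big\|\frac1N\sum_i\epsilon_i\xi_{ij}\xi_{ik}\Big\|_{L^q}\le C'\varrho D\sqrt{q/N}.$$

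Take $q=2+\log D$ and sum the $q$-th powers over $j$. By Markov's inequality, all fluctuations are at most $\eta'/2$ with probability at least $0.99$, once $C$ is large.

We also have $\|\Xi\|\le2$ with probability at least $0.99$ [22]. Proposition 1(3) gives $\chi(\operatorname{range}\Xi)\le C$ with the same probability, and $V\subset\operatorname{range}\Xi$. Finally,

$$J_{\rm eff}=\Xi\,\nabla Q(\hat z)\,\Xi^*.$$

The matrix $\nabla Q(\hat z)$ has bounded absolute row and column sums, so its norm is bounded. The product of the embedding and readout norms is $\|\Xi\|^2\le4$.

(b) By universal approximation [12], a fixed number of tanh units with biases approximates multiplication on $[-\varrho,\varrho]^2$ to any fixed accuracy. Use one such group for each monomial of $Q$. Add one neuron with voltage $z_k$ for each $k$, and read out these voltages.

Then $x=Ez+b$, and $Q(z)$ is approximated coordinatewise by $A\tanh(x)$. The matrices $E$ and $A$ have bounded absolute row and column sums. Take $J=EA$ and $h=E(Su+f_0)+b$. The normalization of $H$ affects neither $\|J\|$ nor the product of the embedding and readout norms. □

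The next lemma uses the familiar reduction of a cubic switch to quadratic form; see [3].

**Lemma C.2.** *For every $\varepsilon>0$ there are $\lambda,\lambda',\eta>0$ with the following property. Consider*

$$\dot a=\lambda(a-ab+6u),\qquad \dot b=\lambda'(a^2-b),\qquad \dot v=\lambda(u-v),$$

*with a disturbance of at most $\eta$ in each equation. Start from $(a,b,v)=(s,1,0)$, where $s$ is the initial bit. For every input sequence, the solution stays in $[-10,10]^3$, and $a-v$ is within $\varepsilon$ of the stored bit at the end of each step.*

*Proof.* Take $\lambda\ge1$, $\eta\le1/20$ and $\lambda'=200\lambda/\eta$. Put $e=b-a^2$. In the region $|a|\le3$, $|e|\le\eta$, $|v|\le2$, we have

$$\dot a=\lambda(a-a^3+6u+d),\quad|d|\le4\eta,\qquad|\dot a|\le31\lambda,\qquad|\dot e+\lambda'e|\le187\lambda .$$

The field points strictly inward on every face, so the region is invariant.

If $u=\pm1$, then

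$$a-a^3+6u=-(a-2u)(a^2+2ua+3),$$

and the last factor is at least two. If $u=0$ and $sa\ge1/2$ at the start of the step, this inequality persists, because $3/8>4\eta$. In that case $a-a^3=-(a-s)\,a(a+s)$, with $a(a+s)\ge3/4$.

In both cases, with $s$ now denoting the updated bit, the end of the step satisfies

$$|a-(s+u)|\le5e^{-3\lambda/4}+6\eta,\qquad|v-u|\le3e^{-\lambda}+\eta .$$

Choose $\lambda$ large and $\eta$ small. Then $|a-v-s|\le\varepsilon$ and $sa\ge1/2$, so the argument repeats at the next step. □

*Proof of Theorem 4(b) and (c).* For the flip flop, $K$ copies of the system in Lemma C.2 form a sparse system. Apply Lemma C.1 with $\varrho=11$, and read out the differences $a_k-v_k$.

The PIN is already a sparse system. Choose $\varrho$ larger by one than the bound on the concentrations. The vector field has a Lipschitz constant on this cube, in the maximum norm, that is independent of $K$. By Gronwall's inequality, the disturbed solution stays within $O(\eta)$ of the true one on the given interval. For small $\eta$, it stays in the cube and has the required accuracy.

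In both tasks, $I$ is the linear part of the embedding composed with a matrix of bounded norm. The norm bounds therefore follow from Lemma C.1. □

## D The rank gap is exponential

Keep the notation $g(v)=\mathbb E\phi'(\sqrt v\,\zeta)$. For both erf and tanh, $g$ is $C^1$ on $[0,\infty)$, with $g(0)=1$, $g'<0$ and $g(\infty)=0$. For erf, $g(v)=(1+\pi v/2)^{-1/2}$.

For centered populations, Gaussian integration by parts turns the pairwise equation (4) into the mean-field equation of [2, 8]:

$$\dot\kappa=-\kappa+\sum_{p=1}^Pg(v_p(\kappa))\,(A_p\kappa+a_p). \tag{11}$$

Here $v_p(\kappa)=\mathbb E_p(l\cdot\kappa+\theta)^2$ and $A_p\kappa+a_p=\alpha_p\mathbb E_p[n(l\cdot\kappa+\theta)]$.

**Lemma D.1.** *Consider $R+M$ polynomial equations in $(\kappa,\gamma)\in\mathbb C^R\times\mathbb C^M$. Suppose that $R$ equations have degree at most one in each group of variables, and the others have degree at most $q$ in each group. Then there are at most $q^M\binom{R+M}M$ isolated solutions.*

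*Proof.* For equations with bidegrees at most $(d_i,e_i)$, the multihomogeneous Bézout theorem [17] bounds the number of isolated solutions by the coefficient of $s^Rt^M$ in $\prod_i(d_is+e_it)$. Here the product is $q^M(s+t)^{R+M}$. □

**Lemma D.2.** *For tanh and $B\ge2$, the function $g$ can be approximated on $[0,2B^3]$, within $1/(4B^3)$, by a rational function of degree $O(\log^2B)$ with no pole in $[0,\infty)$.*

*Proof.* We have $g(v)=\mathbb E[\zeta\tanh(\sqrt v\zeta)]/\sqrt v$. Insert the expansion

$$\frac{\tanh x}{x}=\sum_{k\ge0}\frac2{x^2+\pi^2(k+\frac12)^2}.$$

This writes $g(v)=\int(1+sv)^{-1}d\nu(s)$ for a positive measure $\nu$. Its mass is $g(0)=1$, and its mean is $-g'(0)=1$.

Put $\eta=1/(12B^3)$. Discard $s>1/\eta$, and replace the integrand by one for $s<\eta/(2B^3)$. Each change costs at most $\eta$. Split the remaining range into $O(\log B)$ pieces, each contained in an interval $[s_0/2,s_0]$. On such a piece,

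$$\frac1{1+sv}=\sum_{j\ge0}\frac{((s_0-s)v)^j}{(1+s_0v)^{j+1}}$$

is a geometric series with ratio at most $1/2$. Keep $O(\log B)$ terms, at a cost of at most $\eta$, and integrate in $s$. □

*Proof of Theorem 5.*

(a) Let $\xi_0,\xi_k,\xi_k'$, for $1\le k\le K$, be independent standard Gaussian loadings. Take $\theta=\sigma\xi_0$. For each $k$, use the two triples

$$(l,m,n)=\Big(\sigma\xi_k,\ \frac{\xi_k}\sigma,\ \frac{2\xi_0-\xi'_k}\sigma\Big),\qquad(l,m,n)=\Big(\sigma\xi_k',\ \frac{\xi_k}\sigma,\ \frac{\xi_k}\sigma\Big).$$

Call their latent variables $a_k,b_k$, and put $\bar g=g(\sigma^2(1+|a|^2+|b|^2))$. Then

$$\dot a_k=-a_k+\bar g^2a_k(2-b_k),\qquad\dot b_k=-b_k+\bar g^2a_k^2 .$$

As $\sigma\to0$, this field converges in $C^1$ on compact sets to $K$ copies of $\dot a=a(1-b)$, $\dot b=a^2-b$. Each copy has the fixed points $(\pm1,1)$, where the Jacobian has trace $-1$ and determinant $2$. All $2^K$ combinations are linearly stable, and they persist for small $\sigma$.

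(b) Introduce the gains as variables. A fixed point of (11) gives a solution of

$$\kappa=\sum_p\gamma_p(A_p\kappa+a_p),\qquad\gamma_p^2\Big(1+\frac\pi2v_p(\kappa)\Big)=1\quad(1\le p\le P),$$

with all $\gamma_p>0$. The derivative of the second block with respect to $\gamma$ is invertible. Its Schur complement is, up to sign, the Jacobian of (11). Nondegenerate fixed points thus give distinct isolated complex solutions. Lemma D.1, with $M=P$ and $q=2$, gives the count. The rank bound follows from $\binom{R+P}P\le(e(R+P)/P)^P$.

(c) On $|\kappa|\le B$, Cauchy–Schwarz gives $v_p\le2B^3$ and $\sum_p|A_p\kappa+a_p|\le2B^2$. Replacing $g$ by the rational function of Lemma D.2 changes the field by at most $1/(2B)$. By Sard's theorem, adding a suitable constant vector of norm less than $1/(2B)$ makes all its zeros nondegenerate. The resulting field has at least $2^K$ zeros. Introduce the gains as in (b), clear denominators, and apply Lemma D.1 with $M=P$ and $q=O(\log^2B)$.

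For arbitrary means, let $m_p(\kappa)$ and $v_p(\kappa)$ be the mean and variance of the voltage in population $p$. Put $\Psi(m,v)=\mathbb E\tanh(m+\sqrt v\zeta)$. That population contributes

$$\alpha_p\Psi(m_p,v_p)\,\mathbb E_pn+\alpha_p\,\partial_m\Psi(m_p,v_p)\operatorname{Cov}_p(n,l\cdot\kappa+\theta).$$

Since $\partial_v\Psi=\frac12\partial_m^2\Psi$, both $\Psi$ and $\partial_m\Psi$ are Lipschitz with an absolute constant. Bernstein polynomials of degree $B^{O(1)}$ approximate them within $1/(8B^3)$ on $|m|\le2B^2$, $0\le v\le2B^3$. This changes the field by at most $1/(2B)$. Repeat the argument with $M=2P$ auxiliary variables and $q=B^{O(1)}$.

(d) We first obtain $2r$ stable fixed points from two populations and rank $r$. Choose distinct unit vectors $w_1,\dots,w_r\in(0,1)^2$, and put $c_{pj}=g^{-1}(w_{jp})$. In population $p\in\{1,2\}$, let the $l^{(j)}$ be independent centered Gaussians with variances $c_{pj}$. Set $n^{(j)}=w_{jp}l^{(j)}/(\alpha_pc_{pj})$ and $\theta=0$. Equation (11) becomes

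$$\dot\kappa_j=\kappa_j\Big(-1+\sum_{p=1}^2w_{jp}\,g\Big(\sum_ic_{pi}\kappa_i^2\Big)\Big).$$

At $\kappa=\pm\mathbf e_j$, the pair of gains equals $w_j$, so these are fixed points. The Jacobian there is diagonal. Its entry $i\ne j$ is $w_i\cdot w_j-1<0$, and its entry $j$ is $2\sum_pw_{jp}c_{pj}g'(c_{pj})<0$.

Place $k$ independent copies on disjoint pairs of populations. The network has rank $kr$ and at least $(2r)^k$ linearly stable fixed points. Take $r=\lceil2^{K/k-1}\rceil$. □
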